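# The Price of a Hidden Hierarchy in Joint Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When many tasks fall into a few groups, a learner that knows the groups can pool their data. We ask how much of this benefit survives when the groups are hidden and the learner must run in polynomial time.

For $k$ noiseless linear tasks with $n$ features and a fixed number $r$ of groups, we give a polynomial-time algorithm that reaches any constant average error from $O(1+n/k^{1/r})$ examples per task. It works over the reals and over any fixed finite field, allows every task its own arbitrary input distribution, and never computes a grouping. Over $\mathbb F_2$ the exponent $1/r$ is optimal, assuming that learning parity with noise (LPN) is hard at low noise. In that setting, each hidden binary level of a hierarchy replaces the gain from sharing by its square root.

For online learning of linear threshold classifiers on high-precision inputs, almost all of the gain can be lost. Under large-field LPN and sparse LPN, for every $\epsilon>0$, a constant number of hidden groups forces $k^{1-\epsilon}$ times the mistake bound of a learner that knows the groups. Learning each task separately costs at most a factor $k$.

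## 1. Introduction

Large collections of learning tasks tend to contain many near repetitions. A thousand users may have a handful of tastes, and a thousand sensors may come from a few production lines. A learner that is told which tasks belong together can divide the cost of learning a predictor among all the tasks that use it. Usually it is not told.

One response is to search for the grouping (Kang et al., 2011). Zweig & Weinshall (2013) argued that this search is hard and can be avoided. Their regularization cascade shares information implicitly, at several levels. In their experiments it competed with methods that are given the hierarchy (Kim & Xing, 2010). This raises a question that their regret analysis does not address: how much can an efficient learner gain from a hierarchy that it does not know?

Statistically the question is settled. Describing the assignment of $k$ tasks to $r$ groups takes only $k\log r$ bits, so a learner with unlimited time does nearly as well as one that knows the groups (Crammer & Mansour, 2012). Finding the best assignment is NP-hard (Deng & Qiao, 2024), but this says nothing about implicit methods, which only have to predict.

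Efficient algorithms for grouped linear regression use assumptions on the inputs, such as isotropy (Kong et al., 2020) or bounds on moments and conditioning (Jain et al., 2024). On the negative side, Bairaktari et al. (2023) construct a class for which efficient sharing of features is hard. The lower bound closest to ours is by Assos et al. (2026). They consider exp-concave online optimization in dimension $n$, where $k$ segments use two recurring predictors. Under a hypergraph planted clique conjecture, polynomial time requires regret of about $k\sqrt n$, whereas unlimited time achieves about $n+k$. The ratio between the two is at most $\sqrt k$.

The main contribution of this paper is an exact exponent for noiseless linear tasks (see Section 2). An implicit method reduces the sample size per task by a factor $k^{1/r}$, down to a constant, with no assumption on the input distributions. Over $\mathbb F_2$, under low-noise LPN, no polynomial-time method achieves a better exponent. A second contribution concerns linear threshold classifiers in the online setting (see Section 3). With high-precision inputs, and under two other LPN assumptions, we show that hiding a constant number of groups can cost a factor $k^{1-\epsilon}$, which is nearly the largest possible price. Section 4 discusses what remains open. All proofs are in the appendix.

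## 2. Implicit sharing among hidden groups

**Notations** Let $\mathbb F$ be a finite field or $\mathbb R$. There are $k$ tasks and $n$ features. Task $i$ has an arbitrary distribution on $\mathbb F^n$ and a weight vector $\mathbf w^i$, and the label of $\mathbf x$ is $y=\langle\mathbf w^i,\mathbf x\rangle$. Over $\mathbb R$ these are noiseless regression tasks. Over $\mathbb F_2$ they are binary classification tasks, namely parities.

The tasks form $r$ *groups* if every $\mathbf w^i$ is one of $r$ vectors $\mathbf u_1,\dots,\mathbf u_r$. The learner knows $r$, but knows neither the vectors nor the assignment. For example, attach the tasks to the leaves of a hidden binary tree of depth $L$, and let each weight vector be a sum of contributions along a path from the root. Then $r=2^L$.

The learner receives $m$ independent examples from each task and outputs predictors $f^1,\dots,f^k$ of any form. Its error is
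$$\frac1k\sum_{i=1}^k\Pr[f^i(\mathbf x)\ne\langle\mathbf w^i,\mathbf x\rangle],$$
where $\mathbf x$ is drawn from the distribution of task $i$. Polynomial time refers to both training and prediction.

### 2.1. A hierarchy of linear constraints

Write an example as a vector $(y,\mathbf x)\in\mathbb F^{1+n}$, and let $\mathbf o=(1,\mathbf 0)$. Consider the $r$-linear form
$$U^*\big((y_1,\mathbf x_1),\dots,(y_r,\mathbf x_r)\big)=\prod_{c=1}^r\big(y_c-\langle\mathbf u_c,\mathbf x_c\rangle\big).$$
It satisfies $U^*(\mathbf o,\dots,\mathbf o)=1$. It also vanishes on every $r$-tuple of examples from a single task, whichever group that task belongs to. Removing a hidden choice by taking a product is a known device (Vidal et al., 2005; Arora & Ge, 2011).

The sample thus gives $km^r$ linear equations in about $n^r$ unknowns, which suggests the threshold $m\approx n/k^{1/r}$. For arbitrary inputs, however, the equations can be highly dependent, and no amount of data need determine $U^*$. We therefore keep the whole solution space and measure how much a proposed labeling would shrink it.

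Let $\mathcal L$ be a linear space of $r$-linear forms. Given inputs $\mathbf x_1,\dots,\mathbf x_m$ and a labeling $\mathbf y\in\mathbb F^m$, let $\mathcal L(\mathbf y)$ consist of the forms in $\mathcal L$ that vanish on all $r$-tuples of the examples $(y_s,\mathbf x_s)$, with repetitions allowed.

We measure the shrinkage at $r+1$ levels. For $0\le a\le r$, let $\pi_aU$ list the values of $U$ on those $r$-tuples of standard basis vectors in which at most $a$ entries differ from $\mathbf o$. Given a parameter $\theta\ge1$, we call $\mathbf y$ **cheap** if
$$\dim\pi_0\mathcal L(\mathbf y)=1\qquad\text{and}\qquad \dim\pi_a\mathcal L-\dim\pi_a\mathcal L(\mathbf y)\le\theta^a\quad(1\le a\le r).\tag{1}$$

Dimensions can only decrease as tasks are added, so the true labeling is cheap for most tasks. The main step of the analysis shows that cheap labelings are sparse around every point.

Let $g_h(\mathbf y)$ be $m^{-h}$ times the number of sets $T\subseteq[m]$ of size $h$ such that some cheap labeling differs from $\mathbf y$ exactly on $T$. Put $K=2^{r+1}$.

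**Lemma 1.** *Suppose that $m\ge K\theta$ and that a cheap labeling exists. Then there is $j\in\{1,\dots,r\}$ such that*
$$g_j(\mathbf y)\le 4rK^2\theta/m\qquad\text{for all }\mathbf y\in\mathbb F^m.$$
*The number $j$ is obtained by rank computations from $\mathcal L$ and the inputs, and does not depend on the order of the inputs.*

*Proof.* See Appendix A.1. □

### 2.2. Algorithm

The lemma allows both the true label of a test point and a false label to be cheap. We choose between them by counting nearby cheap labelings. For a parameter $\lambda\ge1$, define the score
$$S(\mathbf y)=\sum_{h=0}^{j-1}\lambda^h g_h(\mathbf y).\tag{2}$$
If no labeling is cheap, the score is zero. This rule is a local way of orienting the one-inclusion graph of Haussler et al. (1994). Daskalakis & Golowich (2024) orient that graph by random walks, for a different purpose.

---
**Algorithm 1** Joint learning with hidden groups

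**Input:** $r$, $\theta$, $\lambda$, and $m$ examples from each task

**Output:** $f^1,\dots,f^k$

1. Let $\mathcal L$ be the space of all $r$-linear forms on $\mathbb F^{1+n}$.
2. For $i=1$ to $k$:
   - (a) Define $f^i(\mathbf x)$ using the current $\mathcal L$. Take the first $m-1$ examples of task $i$, let $\mathbf x$ be the $m$-th input, and return a value $v$ that maximizes $S(y_1,\dots,y_{m-1},v)$.
   - (b) Replace $\mathcal L$ by $\mathcal L(\mathbf y)$, using all $m$ training examples of task $i$.
---

The algorithm handles the tasks one at a time and passes on only $\mathcal L$, so it is also a knowledge-transfer method.

It never finds a consistent grouping, which is NP-hard for $r\ge3$. Indeed, given a graph, create a task for each vertex and a feature for each edge. Label that feature's unit vector 0 at one endpoint and 1 at the other. Consistent groupings are then proper $r$-colorings.

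### 2.3. Sample complexity

**Theorem 1.** *For every $r$ there is a constant $C_r$ with the following property. Let $\epsilon\in(0,1)$, let $k$ noiseless linear tasks form $r$ groups, and let*
$$m\ \ge\ C_r\,\epsilon^{-r}\Big(1+\frac{n}{(\epsilon k)^{1/r}}\Big).$$
*Then Algorithm 1, with $\lambda=4r/\epsilon$ and $\theta=\max\{1,(rn+1)(2r/(\epsilon k))^{1/r}\}$, has expected error at most $\epsilon$ for all input distributions.*

*For fixed $r$, the running time is polynomial in $n,k,m,|\mathbb F|$ when $\mathbb F$ is finite. When $\mathbb F=\mathbb R$ and the examples are rational, it is polynomial in their total bit length.*

*Proof.* See Appendix A.2. □

### 2.4. A matching lower bound

An LPN sample in dimension $\ell$ over $\mathbb F_p$ is a pair $(\alpha,\langle\alpha,\sigma\rangle+e)$. The secret $\sigma\in\mathbb F_p^\ell$ is uniform and common to all samples, and each $\alpha$ is uniform. The noise $e$ is uniform with probability $\eta$ and zero otherwise. The LPN problem is to distinguish such samples from samples whose second entries are independent and uniform.

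**Assumption 1 (low-noise LPN).** *For every $\gamma\in(0,1)$, no polynomial-time algorithm has constant advantage for LPN over $\mathbb F_2$ with $\eta=\ell^{-\gamma}$.*

The case $\gamma=1/2$ goes back to Alekhnovich (2003). Brakerski et al. (2018) use the still lower rate $\log^2\ell/\ell$.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $r\ge2$, $\kappa\in(0,r)$ and $\zeta\in(0,1-\kappa/r)$. Let $k=\lceil n^\kappa\rceil$ and $m=\lfloor n^{1-\kappa/r-\zeta}\rfloor$. No polynomial-time learner has expected error at most $1/4$, for all large $n$, on all collections of $k$ tasks over $\mathbb F_2$ that form $r$ groups.*

*Proof.* See Appendix B. □

Table 1 compares the resulting sample sizes. For a hidden binary hierarchy of depth $L$, the best efficient gain over separate learning is $k^{2^{-L}}$. One hidden level leaves a gain of $\sqrt k$, and two leave $k^{1/4}$.

*Table 1.* Examples per task over $\mathbb F_2$, for constant error, fixed $r$, and $k=n^\kappa$ with $0<\kappa<r$.

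| Learner | Examples per task |
|---|---|
| Groups known | $O(1+n/k)$ |
| Groups hidden, unlimited time | $O(1+n/k)$ |
| Groups hidden, polynomial time | $O(n/k^{1/r})$, with optimal exponent under Assumption 1 |
| No sharing | $\Theta(n)$ |

## 3. Online learning of linear classifiers

Parities are unusually sensitive to noise, and one might suspect that the decay of the gain with $r$ is special to them. We now show that the gain can also disappear for linear threshold classifiers.

In each trial the learner receives a task index and an input in $\{0,\dots,2^b-1\}^n$. It predicts a binary label and then sees the true one. A sequence is *consistent with $r$ groups* if there are $r$ linear threshold classifiers such that each task is labeled by one of them throughout.

A single task can be learned in polynomial time with $M=O(n^2(b+\log n))$ mistakes (Maass & Turán, 1994). This gives three reference points:

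- With known groups, $rM$ mistakes suffice.
- With no sharing, $kM$ mistakes suffice.
- With hidden groups and unlimited time, $O(rM+k\log r)$ mistakes suffice, by weighted majority over the $r^k$ assignments (Littlestone & Warmuth, 1994).

### 3.1. Mistake analysis

We use two further forms of LPN.

**Assumption 2 (large-field LPN).** *There is $\delta>0$ such that, for every constant $H$ and all primes of between $\ell$ and $\ell^H$ bits, polynomial-time algorithms have negligible advantage for LPN with $\ell^H$ samples and $\eta=\ell^{-\delta}$.*

**Assumption 3 (sparse LPN).** *For every constant $H$ there are constants $q$ and $\delta>0$ with the following property. For LPN over $\mathbb F_2$ with $\ell^H$ samples, $\eta=\ell^{-\delta}$, and each $\alpha$ uniform among vectors with $q$ ones, polynomial-time algorithms have advantage $o(1/\log\ell)$.*

For Assumption 2 see (Ishai et al., 2009; Jain et al., 2022). We use it with primes whose bit length exceeds the dimension. For Assumption 3 see (Applebaum et al., 2010; Dao et al., 2023).

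**Theorem 3.** *Fix $\epsilon>0$.*

*(a) Under Assumption 2, no polynomial-time learner makes at most $k^2/3$ expected mistakes, for all large $k$, on all sequences with $n\le k^\epsilon$ and $b\le2k$ that are consistent with $r\le k^\epsilon$ groups.*

*(b) Under Assumptions 2 and 3, the same holds with $r$ a constant that depends only on $\epsilon$.*

*Proof.* See Appendix C. □

In case (b), a learner that knows the groups, or has unlimited time, makes $O(k^{1+2\epsilon})$ mistakes. Hiding the groups from an efficient learner therefore costs a factor $\Omega(k^{1-2\epsilon})$, out of a possible $k$.

The proof stacks LPN instances as the digits of one integer-valued linear form. A linear form cannot reduce modulo a prime, so each instance produces a carry. That carry is absorbed by the next instance, which has a much smaller modulus. Only the final carry is left over. It takes few values, so it can be stored in the task's group label.

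## 4. Discussion

Theorem 1 supports the premise of implicit sharing. For noiseless linear tasks and fixed $r$, a polynomial gain is available on every collection of input distributions, although finding a consistent grouping is NP-hard for $r\ge3$. Theorems 2 and 3 limit that premise. They place no restriction on the form of the predictors, so they cover regularization cascades, clustering heuristics and all other polynomial-time methods.

Three limitations should be kept in view:

- The optimality of $1/r$ is proved over $\mathbb F_2$. We do not know the right exponent over $\mathbb R$ with arbitrary inputs.
- Algorithm 1 needs noiseless labels, and the degree of its running time grows with $r$.
- Theorem 3 is an online result, and its inputs have many more bits than coordinates. It makes no claim about large-margin classifiers or about independent samples.

## 5. Summary

We gave a distribution-free algorithm for noiseless linear tasks in a fixed number $r$ of hidden groups, which uses $O(1+n/k^{1/r})$ examples per task. Over $\mathbb F_2$ its exponent is optimal under low-noise LPN. For online linear classification with high-precision inputs, large-field and sparse LPN imply that a constant number of hidden groups can remove nearly all the benefit of joint learning.

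# Appendix: Supplementary material

## A. Proof of Theorem 1

### A.1. Proof of Lemma 1

**Polynomials.** Use noncommuting letters $t,z_1,\dots,z_m$, where $t$ stands for $\mathbf o$ and $z_s$ for $(0,\mathbf x_s)$. To a form $U$ associate the polynomial whose coefficient on each word of length $r$ is the value of $U$ on the corresponding tuple. Let $N$ be the image of $\mathcal L$ under this map.

For a polynomial $P$, let $P(\mathbf y)$ be the result of substituting $t=\sum_s y_sz_s$. By multilinearity, the coefficient of $z_{s_1}\cdots z_{s_r}$ in $P(\mathbf y)$ is the value of $U$ on the examples numbered $s_1,\dots,s_r$. Hence the image of $\mathcal L(\mathbf y)$ is
$$N(\mathbf y)=\{P\in N:P(\mathbf y)=0\}.$$

The *$a$-part* of a polynomial consists of its words with exactly $a$ $z$-letters. Let $N_a$ be the subspace of $N$ whose parts below $a$ vanish, so that $N_0=N$ and $N_{r+1}=0$. Let $D_a$ be the space of $a$-parts of $N_a$, and put $d_a=\dim D_a=\dim N_a/N_{a+1}$. Define $D_a(\mathbf y)\subseteq D_a$ in the same way from $N_a\cap N(\mathbf y)$.

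The parts $0,\dots,a$ of a polynomial are a linear function of $\pi_aU$. A linear map cannot increase codimension, so
$$\sum_{a'\le a}\big(d_{a'}-\dim D_{a'}(\mathbf y)\big)\le\dim\pi_a\mathcal L-\dim\pi_a\mathcal L(\mathbf y).$$
Thus every cheap $\mathbf y$ satisfies
$$\dim D_0(\mathbf y)=d_0=1,\qquad d_a-\dim D_a(\mathbf y)\le\theta^a\quad(a\ge1).\tag{3}$$

**Choice of level.** Let $a$ be the smallest maximizer of $d_a/(K\theta)^a$, and put $j=r-a$. Reordering the inputs does not change any of these dimensions. Since $d_0=1$,
$$d_a\ge(K\theta)^a,\qquad d_{a'}\le d_a(K\theta)^{a'-a}\quad(a'\ge a).\tag{4}$$

A polynomial without $t$ is unchanged by substitution, so $D_r(\mathbf y)=0$. By (3), $d_r\le\theta^r$. Hence $a<r$ and $j\ge1$. Also, by (3) and (4), for every cheap $\mathbf y$,
$$d_a-\dim D_a(\mathbf y)\le d_a/K.\tag{5}$$

Fix the labeling $\mathbf y^0$ at which $g_j$ is to be bounded. The invertible substitution $t\mapsto t+\sum_s y^0_sz_s$ sends each word to itself plus words with more $z$-letters. It therefore preserves all the spaces $D_{a'}$ and $D_{a'}(\mathbf y)$, once labelings are shifted by $\mathbf y^0$. So we may assume $\mathbf y^0=0$.

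Let $\mathcal T$ be the family of $j$-sets that are supports of cheap labelings. We bound $|\mathcal T|$ by estimating the dimension of one space in two ways.

**A small space.** Every word of a polynomial $P\in N_a$ contains $t$ at most $j$ times. Hence
$$P(\mathbf y)=\sum_\mu\mu(\mathbf y)\,P[\mu],$$
where $\mu$ ranges over commutative monomials in $y_1,\dots,y_m$ of degree at most $j$, and each $P[\mu]$ is a polynomial in the $z$-letters that depends linearly on $P$. Let $Z$ be the span of all $P[\mu]$ with $P\in N_a$, excluding those $\mu$ that are squarefree of degree $j$.

There are at most $m^h$ monomials of degree $h<j$. For each of them, the map $P\mapsto P[\mu]$ vanishes on $N_{r-h+1}$. By (4), its rank is at most
$$\sum_{a'=a}^{r-h}d_{a'}\le2d_a(K\theta)^{j-h}.$$
There are at most $m^{j-1}$ monomials of degree $j$ that are not squarefree, and each gives rank at most $d_a$. Since $K\theta\le m$,
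$$\dim Z\le 2jK\theta\,d_am^{j-1}+d_am^{j-1}\le3rK\theta\,d_am^{j-1}.\tag{6}$$

**Many independent elements.** For $e\in D_a$ and a $j$-set $T$, let $e[T]$ be obtained by replacing the $j$ occurrences of $t$ in each word by the letters $z_s$, $s\in T$, and summing over all $j!$ orders.

For each $T\in\mathcal T$ fix a cheap $\mathbf y$ with support $T$, and put $D^T=D_a(\mathbf y)$. Every $e\in D^T$ is the $a$-part of some $P\in N_a$ with $P(\mathbf y)=0$. The only squarefree monomial of degree $j$ that is nonzero at $\mathbf y$ is $\prod_{s\in T}y_s$, and its coefficient is $e[T]$. Therefore
$$e[T]\in Z\qquad\text{for all }T\in\mathcal T,\ e\in D^T.\tag{7}$$

Choose a set $\mathcal W$ of $d_a$ words such that $D_a$ projects isomorphically onto their coefficients. For $\Omega\subseteq[m]$, let $\rho_\Omega$ delete every word that contains a letter indexed by $\Omega$.

Project $Z$ onto the words with exactly $j$ letters indexed by $\Omega$. For $T\subseteq\Omega$, this projection sends $e[T]$ to $(\rho_\Omega e)[T]$. Different sets $T$ produce disjoint sets of words. For fixed $T$, the map $\rho_\Omega e\mapsto(\rho_\Omega e)[T]$ is injective, because each resulting word determines both the original word and the order of insertion. So (7) and (5) give
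$$\dim Z\ge\sum_{T\in\mathcal T,\ T\subseteq\Omega}\dim\rho_\Omega D^T\ge\sum_{T\in\mathcal T,\ T\subseteq\Omega}\Big(\#\{w\in\mathcal W:w\text{ avoids }\Omega\}-\frac{d_a}{K}\Big).$$

Now choose $\Omega$ uniformly at random. At most $rd_am^{j-1}$ pairs $(T,w)$ share an index. Every other pair is counted with probability at least $2^{-r}=2/K$. Taking expectations,
$$\dim Z\ge\frac2K\big(|\mathcal T|d_a-rd_am^{j-1}\big)-\frac{|\mathcal T|d_a}{K}.$$
Together with (6), this yields
$$|\mathcal T|\le(3rK^2\theta+2r)m^{j-1}\le4rK^2\theta\, m^{j-1}.\qquad\square$$

### A.2. Error and running time

Choose $C_r$ so that the hypothesis of Theorem 1 implies
$$m\ge5rK^2\theta\lambda^r.\tag{8}$$

**Most true labelings are cheap.** The form $U^*$ remains in $\mathcal L$ throughout, so the first condition in (1) always holds for the true labels.

Initially $\dim\pi_a\mathcal L\le(rn+1)^a$, and this dimension never increases. Hence the number of tasks whose training labeling violates (1) at level $a$ is an integer no larger than $((rn+1)/\theta)^a$. This integer is zero if $\theta>rn+1$, so in all cases it is at most $((rn+1)/\theta)^r$. Summing over the levels, at most $\epsilon k/2$ tasks have a training labeling that is not cheap.

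**Cheap labelings are predictable.** Fix $\mathcal L$, the inputs, and a cheap $\mathbf y$. Then $S(\mathbf y)\ge g_0(\mathbf y)=1$. Call $s\in[m]$ *bad* if some labeling $\mathbf y^s$, differing from $\mathbf y$ exactly at $s$, has $S(\mathbf y^s)\ge S(\mathbf y)$. Fix one such $\mathbf y^s$ for each bad $s$.

Consider an $h$-set $T$ counted by $g_h(\mathbf y^s)$. At most $m^{h-1}$ such sets contain $s$. If $s\notin T$, then $T\cup\{s\}$ is counted by $g_{h+1}(\mathbf y)$, and each $(h+1)$-set arises from at most $h+1\le r$ pairs $(s,T)$. Thus, for $h<j$,
$$\frac1m\sum_{s\text{ bad}}g_h(\mathbf y^s)\le\frac1m+r\,g_{h+1}(\mathbf y).$$
Multiply by $\lambda^h$ and sum over $h$. Using Lemma 1 and (8),
$$\frac1m\sum_{s\text{ bad}}S(\mathbf y^s)\le\frac r\lambda S(\mathbf y)+r\lambda^{r-1}\Big(\frac1m+g_j(\mathbf y)\Big)\le\frac r\lambda\big(S(\mathbf y)+1\big)\le\frac{2r}\lambda S(\mathbf y).$$
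So the fraction of bad indices is at most $2r/\lambda=\epsilon/2$.

**Expected error.** Condition on the samples of the tasks before $i$. The first $m-1$ examples of task $i$, together with a test example, have the same distribution as its $m$ training examples. They are exchangeable, and the score is unchanged when inputs and labels are permuted together.

A mistake requires that the true labeling is not cheap, or that it is cheap and its last index is bad. The second event has probability at most $\epsilon/2$. The first has probability at most $\epsilon/2$ on average over $i$. The expected error is therefore at most $\epsilon$.

**Running time.** The space $\mathcal L(\mathbf y)$ is the kernel of a matrix with $(n+1)^r$ columns and at most $km^r$ rows. The dimension of $\pi_a\mathcal L(\mathbf y)$ is the increase in rank when the rows of $\pi_a$ are appended. So cheapness is decided by rank computations. Over a finite field, one prediction examines $O(r(m|\mathbb F|)^r)$ labelings.

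Over $\mathbb R$, fix a set $T$ with $|T|<j$. There are at most $r$ real unknowns: the candidate label $v$ and the replacement labels on $T$. The matrix entries are polynomials of degree at most $r$ in these unknowns.

The rank of a real matrix $A$ is determined by which coefficients of the characteristic polynomial of $A^\top A$ vanish. Hence the condition that $T$ is counted at $v$ is an existential formula in at most $r$ variables, with polynomial size, degree and bit length. For a fixed number of variables, real quantifier elimination takes polynomial time (Collins, 1975). Applying it to each $T$ expresses the score as a step function of $v$ with polynomially many pieces, from which a maximizer is read off. □

## B. Proof of Theorem 2

We use the standard principle that a learner distinguishes consistent labels from random ones (see Daniely et al., 2014). Throughout Appendices B and C, a learner that exceeds its time bound on inconsistent data is stopped and predicts 0.

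Suppose that the learner exists. Put $n=r\ell$ and $\eta=\ell^{-1+\zeta/2}$. We are given $r$ independent sources of samples. Either all are LPN sources, with secrets $\sigma_1,\dots,\sigma_r$, or all are uniform.

To form an example, draw a uniform bit $y$. From each source $c$, draw samples until one has second entry $y$, and call its first entry $\alpha_c$. The example is $\mathbf x=(\alpha_1,\dots,\alpha_r)$ with label $y$. Stopping after $\ell$ attempts causes only a negligible probability of failure.

Give each task a pool of $10m$ independent examples, and let its distribution be uniform on the pool. Run the learner on $m$ draws from each pool. Then choose a random task and a random member of its pool, and report whether the learner errs on it.

**Uniform sources.** The labels are independent of the inputs. At least $9/10$ of each pool is unseen, so an error is reported with probability at least $9/20-o(1)$.

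**LPN sources.** Except with negligible probability, all secrets are nonzero. The second entry of a sample is then independent of its noise, so selecting on that entry does not change the noise distribution.

Let $\mathbf u_c$ equal $\sigma_c$ on block $c$ and zero elsewhere. It labels a given pool correctly except with probability at most $10m\eta$, independently over $c$. The probability that some pool fits none of $\mathbf u_1,\dots,\mathbf u_r$ is at most
$$k(10m\eta)^r=O(n^{-r\zeta/2})=o(1).$$
Otherwise the tasks form $r$ groups. So an error is reported with probability at most $1/4+o(1)$.

The two cases are distinguished with advantage $1/5-o(1)$. Replacing the sources one at a time gives advantage $1/(5r)-o(1)$ against a single source, which contradicts Assumption 1. □

## C. Proof of Theorem 3

Fix an integer $H>2/\epsilon$ and let $k=\ell^H$, with $\ell$ large. In part (b), take $q$ from Assumption 3. Each LPN instance below has $k$ samples, one per task, and uses the noise rate of its own assumption. Let $\delta>0$ be such that all these rates are at most $\ell^{-\delta}$.

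**Layers.** Put $g=0$ in part (a), and $g=\lceil\log_2(2H\ell^2)\rceil$ in part (b). We use $G=g+H$ independent LPN instances, called layers, with moduli $p_1,\dots,p_G$. The first $g$ layers are sparse, with modulus 2. For $1\le d\le H$, layer $g+d$ uses a prime of $\ell^d$ bits. Such primes can be found in randomized polynomial time.

We write sample $i$ of layer $h$ as
$$\big(\mathbf a_{ih},\ \beta_{ih}\big),\qquad\beta_{ih}=\langle\mathbf a_{ih},\mathbf s_h\rangle+e_{ih}\bmod p_h,$$
where $\mathbf a_{ih}$ and $\mathbf s_h$ are nonnegative integer vectors, and inner products are taken over the integers. In a sparse layer these are the original 0/1 vectors, so $\langle\mathbf a_{ih},\mathbf s_h\rangle\le q$.

In layer $h=g+d$ we use digit decomposition (see Brakerski & Vaikuntanathan, 2011). Split each coordinate of $\alpha$ into $\ell$ digits of $\ell^{d-1}$ bits, and let $\mathbf a_{ih}$ list these $\ell^2$ digits. The corresponding entry of $\mathbf s_h$ is the secret coordinate times the place value of the digit, reduced modulo $p_h$. Then
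$$\langle\mathbf a_{ih},\mathbf s_h\rangle<\ell^2\,2^{\ell^{d-1}}p_h.\tag{9}$$

**One linear form.** Put $Q_h=p_1\cdots p_h$ and $Q=Q_G$. Let $\mathbf a_i$ be the concatenation of the vectors $\mathbf a_{ih}$, and define
$$I(\mathbf a_i)=\sum_{h=1}^G\frac{Q}{Q_h}\langle\mathbf a_{ih},\mathbf s_h\rangle.$$

The sparse layers together contribute less than $qQ$. For $h=g+d$ we have $Q_{h-1}\ge2^g\,2^{\ell^{d-1}-1}$, so by (9) that layer contributes less than $2\ell^22^{-g}Q$. Hence
$$0\le I(\mathbf a_i)<RQ,\tag{10}$$
where $R=2H\ell^2$ in part (a) and $R=q+1$ in part (b).

Define carries by $c_{iG}=0$ and $c_{i,h-1}=\lfloor(\langle\mathbf a_{ih},\mathbf s_h\rangle+c_{ih})/p_h\rfloor$. Put
$$Y_i=\sum_{h=1}^G\frac Q{Q_h}\big((\beta_{ih}+c_{ih})\bmod p_h\big).\tag{11}$$
Call task $i$ *clean* if $e_{ih}=0$ for every $h$. For a clean task, (11) is the mixed-radix expansion of $I(\mathbf a_i)\bmod Q$. A task fails to be clean with probability at most $G\ell^{-\delta}\le\ell^{-\delta/2}$.

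**Pseudorandomness.** We claim that a polynomial-time algorithm has advantage $o(1)$ in distinguishing $(\mathbf a_i,Y_i)_{i\le k}$ from the same list with each $Y_i$ independent and uniform modulo $Q$.

Replace the digits in (11) by uniform digits, one layer at a time, in the order $h=1,\dots,G$. The carry $c_{ih}$ depends only on the layers after $h$. Once the digits before $h$ have been replaced, the secret and noise of layer $h$ enter only through the values $\beta_{ih}$.

A reduction can therefore take layer $h$ as its challenge. It generates the later layers, including their secrets, and the public vectors of the earlier layers. If the challenge values are uniform, so are the digits at position $h$. The $H$ large-field steps each have negligible advantage, and the $g=O(\log\ell)$ sparse steps have total advantage $o(1)$. This proves the claim.

**The tasks.** Take $B=\lceil3H/\delta\rceil$ independent copies of the construction, indexed by $f$. Every task is clean in at least one copy, except with probability at most $k\ell^{-B\delta/2}=o(1)$.

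For each task draw an independent uniform integer $\tau_i\in\{0,\dots,2^{k-1}-1\}$. Note that $\tau_i<Q$. Put
$$o_i^f=(\tau_i-Y_i^f)\bmod Q.$$
If task $i$ is clean in copy $f$, then by (10)
$$I^f(\mathbf a_i^f)+o_i^f-\tau_i=zQ\qquad\text{for some }z\in\{0,\dots,R\}.\tag{12}$$

The tasks are presented one after another. Each runs a binary search on $\tau_i$, as in the usual mistake lower bound for thresholds (Littlestone, 1988). For $t=1,\dots,k-1$, let $\xi_{it}$ be the $(k-1)$-bit integer made of the first $t-1$ bits of $\tau_i$, then a one, then zeros. The $t$-th input of task $i$ is
$$\big(\mathbf a_i^1,o_i^1,\dots,\mathbf a_i^B,o_i^B,\ \xi_{it}\big).$$
Its label is $\mathbf 1[\tau_i\ge\xi_{it}]$, which is the $t$-th bit of $\tau_i$.

By (12), a task that is clean in some copy is labeled throughout by one of the linear threshold classifiers
$$\mathbf 1\big[I^f(\mathbf a^f)+o^f-\xi\ge zQ\big],\qquad f\in[B],\quad z\in\{0,\dots,R\}.$$
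So with probability $1-o(1)$ the sequence is consistent with $r=B(R+1)$ groups. This number is $O(\ell^2)\le k^\epsilon$ in part (a), and is constant in part (b).

The dimension is $n=O(\ell^2)\le k^\epsilon$. Every entry is less than $Q$, and $\log_2Q\le g+\sum_{d\le H}\ell^d\le2k$.

**Conclusion.** Suppose that a polynomial-time learner has the guarantee in the theorem. It then errs on a uniformly chosen one of the $k(k-1)$ trials with probability at most $1/3+o(1)$.

Now replace all the $Y_i^f$ by independent uniform values. The offsets $o_i^f$ become independent of the $\tau_i$. Each label is then a fair coin, given the past and the current input, so the learner errs with probability exactly $1/2$.

The sequence can be generated in polynomial time from the lists $(\mathbf a_i^f,Y_i^f)$. The learner thus distinguishes the two cases with advantage $1/6-o(1)$. Since $B$ is constant, this contradicts the pseudorandomness claim. □
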